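# A Short Proof of Local Quadratic and Superlinear Convergence of the Huschens Method with Bounded Parameters

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the local behavior of a quasi-Newton method for the problem

$$\underset{x\in R^n}{\text{minimize}}\ f(x)=\frac12\|r(x)\|^2, \tag{1.1}$$

where $r=(r_1,\ldots,r_m)^T$, $m\ge n$, is twice continuously differentiable. Let $x_*$ be a local minimizer and let $J(x)$ be the Jacobian matrix of $r$. Then $\nabla f(x)=J(x)^Tr(x)$ and

$$\nabla^2f(x)=C(x)+G(x),\qquad C(x)=J(x)^TJ(x),\qquad G(x)=\sum_{i=1}^m r_i(x)\nabla^2r_i(x). \tag{1.2}$$

Structured quasi-Newton methods evaluate $C(x)$ and approximate only $G(x)$, as in Dennis, Gay and Welsch [4]. Their local superlinear convergence was established by Dennis and Walker [3] for the DFP update, by Dennis, Martinez and Tapia [5] for the BFGS update, and by Engels and Martinez [6] for the convex Broyden class. Parameters outside the convex class were treated by Stachurski [10] for unstructured methods and by Yabe and Yamaki [12] for structured ones.

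Huschens [7] approximated $G(x_k)$ by a product $\|r(x_k)\|A_k$. For parameters in the convex class, with a further restriction when $r(x_*)=0$, he obtained local quadratic convergence for zero residual problems and local superlinear convergence for nonzero residual problems. Ogasawara and Yabe [9] (see also [11]) extended both results to every bounded sequence of parameters, under Lipschitz conditions and positive definiteness of $\nabla^2f(x_*)$.

The analysis in [9] rests on seven lemmas. It writes the update as the DFP update plus a difference matrix and estimates the two parts separately. This is done once for $A_k$ in the zero residual case, and again for the full Hessian approximation in the nonzero residual case. (The proofs are omitted in [9]. Our comparison refers to the lemmas stated there, and we have not consulted the journal version [11].)

We prove both theorems of [9], under the same assumptions, by one short argument. Consider the updated matrix in an orthonormal basis whose first vector is parallel to the step.

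- Its first row and column are given by the secant condition, so the update formula need not be expanded there.
- In the remaining block, each rank-one term of the update is a product of two small vectors. Each term can therefore be bounded on its own, whatever the sign of its coefficient.

Thus we need neither the DFP update nor the difference matrix, and we need no cancellation between the terms. We obtain a single nonincreasing function of $(x_k,A_k)$, which yields well-definedness and both rates. The argument also shows that $A_0$ need not be small in the zero residual case, provided that $x_0$ is close enough to $x_*$.

Several ingredients are classical. Controlling the matrix error in a weighted Frobenius norm goes back to Broyden, Dennis and Moré [1]. Summing its decrease to obtain a superlinear rate goes back to [1] and to Dennis and Moré [2]. The idea that this decrease can absorb a second-order loss, and so accommodate any bounded parameter, comes from [9, 10, 12]. The projection onto the orthogonal complement of the step is also a standard tool. Jin and Mokhtari [8], for example, use it for the unstructured convex class, with separate computations for DFP and BFGS. The proof below does not rely on any result of these papers.

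Section 2 states the method, and Section 3 gives the assumptions and some elementary facts. Section 4 analyzes one iteration, and Section 5 derives the two theorems.

We write $\|\cdot\|$ for the $l_2$ norm and $\|\cdot\|_F$ for the Frobenius norm, and we put $\|Q\|_{F,M}=\|M^{-1}QM^{-1}\|_F$.

## 2 Huschens method

When only one iteration is involved, we drop the index $k$ and write $+$ for $k+1$. We abbreviate $\rho=\|r(x)\|$ and $\rho_+=\|r(x_+)\|$.

**Totally Structured Secant Method (TSSM):**

From a point $x$, a symmetric matrix $A$ and a real parameter $\phi$, compute

$$B=C(x)+\rho A,\qquad Bs=-\nabla f(x),\qquad x_+=x+s, \tag{2.1}$$

$$y^\sharp=\frac1\rho\,(J(x_+)-J(x))^Tr(x_+),\qquad z=C(x_+)s+\rho_+y^\sharp,\qquad B^\sharp=C(x_+)+\rho_+A, \tag{2.2}$$

and

$$A_+=A+\frac1{\rho_+}\Big[-\frac{B^\sharp ss^TB^\sharp}{s^TB^\sharp s}+\frac{zz^T}{s^Tz}+\phi\,(s^TB^\sharp s)vv^T\Big],\qquad v=\frac z{s^Tz}-\frac{B^\sharp s}{s^TB^\sharp s}. \tag{2.3}$$

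The matrix $A_+$ is symmetric. Since $v^Ts=0$, we have $\rho_+(A_+-A)s=z-B^\sharp s=\rho_+(y^\sharp-As)$, which gives the secant condition

$$A_+s=y^\sharp. \tag{2.4}$$

The method stops, without a further update, as soon as it reaches a stationary point. This event is excluded by assumption in [9]. In the theorems below it can occur only at $x_*$, and we then regard the assertions about rates as satisfied.

## 3 Preliminaries

Let $D$ be an open convex set containing $x_*$. The assumptions are those of [9].

**(A1)** For some $\xi>0$, the maps $C$, $J$ and $r$ are Lipschitz continuous on $D$ with constant $\xi$, and $\|\nabla^2f(x)-\nabla^2f(x_*)\|\le\xi\|x-x_*\|$ for all $x\in D$.

**(A2)** The matrix $\nabla^2f(x_*)$ is positive definite.

Put $M=\nabla^2f(x_*)^{1/2}$ and take $M(x-x_*)$ as a new variable. Formulas (2.1)–(2.3) are preserved, with the same $\phi$, if we

- replace $s$ by $Ms$ and $J$ by $JM^{-1}$,
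- multiply $\nabla f$, $y^\sharp$, $z$ and $v$ by $M^{-1}$, and
- replace each of $Q=A,A_+,B,B^\sharp,C$ by $M^{-1}QM^{-1}$.

The norm $\|\cdot\|_{F,M}$ becomes $\|\cdot\|_F$. Assumption (A1) and the convergence statements below change only in their constants. In all proofs we may therefore assume that

$$x_*=0,\qquad\nabla^2f(0)=I.$$

Let $\rho_*=\|r(0)\|$, and define the symmetric matrix

$$A_*=\begin{cases}G(0)/\rho_*&\text{if }\rho_*>0,\\ 0&\text{if }\rho_*=0.\end{cases}$$

In both cases $C(0)+\rho_*A_*=I$. Hence (A1) gives

$$C(x)+\|r(x)\|A_*=I+O(\|x\|),\qquad\|r(x)\|=\rho_*+O(\|x\|), \tag{3.1}$$

$$\nabla f(x)=x+O(\|x\|^2). \tag{3.2}$$

By Taylor's formula, $\|r(x)\|^2=2f(x)=\rho_*^2+\|x\|^2+o(\|x\|^2)$. We can thus fix $\varepsilon_*\in(0,1]$ such that the ball $\|x\|\le\varepsilon_*$ lies in $D$, contains no stationary point other than $0$, and satisfies

$$\|r(x)\|\ge\max\big(\rho_*,\tfrac12\|x\|\big)\qquad\text{for }\|x\|\le\varepsilon_*. \tag{3.3}$$

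We need one fact about matrices. If $X$ is symmetric, $\|u\|=1$ and $P=I-uu^T$, then

$$\|PXP\|_F^2+\|Xu\|^2\le\|X\|_F^2\le\|PXP\|_F^2+2\|Xu\|^2. \tag{3.4}$$

Indeed, in an orthonormal basis beginning with $u$, the matrix $PXP$ is $X$ with its first row and column set to zero, and this row and this column each have norm $\|Xu\|$. The left inequality also appears in [8].

## 4 One-step estimates for zero and nonzero residual problems

We use the notation

$$e=\|x\|,\qquad e_+=\|x_+\|,\qquad E=A-A_*,\qquad E_+=A_+-A_*.$$

Fix arbitrary constants $\phi'>0$ and $\tau>0$. In this section we assume (A1), (A2) and

$$|\phi|\le\phi',\qquad x\ne0,\qquad\|E\|_F\le\tau,\qquad e+\rho_*\|E\|_F\le\gamma, \tag{4.1}$$

where $\gamma\in(0,\varepsilon_*]$ will be reduced finitely many times. The symbol $O(t)$ denotes a scalar, vector or matrix whose norm is at most a constant times $t$. **This constant depends only on the problem, $\phi'$ and $\tau$. It does not depend on $\gamma$, $x$, $A$ or $\phi$.**

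The first lemma collects the Taylor estimates for the step. It has counterparts in Lemmas 3 and 6 of [9].

**Lemma 1** *Suppose that (4.1) holds with $\gamma$ sufficiently small. Then $B$ is nonsingular and $s\ne0$. With $u=s/\|s\|$ and $\theta=\|Eu\|$, we have*

$$e_+=O\big((\rho_*\theta+e)e\big),\qquad e_+\le\tfrac12e, \tag{4.2}$$

$$y^\sharp/\|s\|=A_*u+O(e). \tag{4.3}$$

*Proof.* By (3.1), $B=I+\rho_*E+O(e)=I+O(\gamma)$, so $\|B^{-1}\|\le2$ for small $\gamma$. Since $\nabla f(x)\ne0$, we have $s\ne0$. By (3.2), $Bs=-x+O(e^2)$. Therefore $s=O(e)$ and

$$x_+=x+s=-\rho_*Es+O(e^2).$$

This proves the first part of (4.2). The second follows for small $\gamma$, because $\rho_*\theta+e\le\gamma$.

If $\rho_*=0$, then $\rho_+=O(e_+)=O(e^2)$, while $\rho\ge e/2$ by (3.3). Hence $\|y^\sharp\|\le\xi\|s\|\rho_+/\rho=O(e\|s\|)$, which is (4.3).

If $\rho_*>0$, we integrate $\nabla^2f$ and $J$ along the segment from $x$ to $x_+$, which lies within distance $e$ of $0$. By (A1) and (3.1),

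$$\begin{aligned}\rho y^\sharp&=\nabla f(x_+)-\nabla f(x)-J(x)^T\big(r(x_+)-r(x)\big)\\&=s-C(x)s+O(e\|s\|)=\rho A_*s+O(e\|s\|).\end{aligned}$$

Since $\rho\ge\rho_*>0$, division by $\rho\|s\|$ gives (4.3). ∎

The second lemma is the only estimate of the update that we need.

**Lemma 2** *There is a constant $K>0$ with the following property. If (4.1) holds with $\gamma$ sufficiently small and $x_+\ne0$, then $A_+$ is well defined and*

$$\|E_+\|_F^2+Ke_+\le\|E\|_F^2+Ke-\tfrac12\theta^2. \tag{4.4}$$

*Proof.* Put $p=B^\sharp u$ and $q=z/\|s\|$. By (2.2) and (4.3),

$$p=(C(x_+)+\rho_+A_*)u+\rho_+Eu,\qquad q=(C(x_+)+\rho_+A_*)u+O(\rho_+e).$$

Applying (3.1) at $x_+$, we find

$$p=u+O(\mu),\qquad q=u+O(\mu),\qquad\text{where }\ \mu=\rho_*(\theta+e)+e_+=O(\gamma).$$

For small $\gamma$, both $u^Tp$ and $u^Tq$ thus lie in $[1/2,2]$. Moreover, $\rho_+>0$ by (3.3). So (2.3) is well defined, and it reads

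$$\rho_+(E_+-E)=-\frac{pp^T}{u^Tp}+\frac{qq^T}{u^Tq}+\phi\,(u^Tp)ww^T,\qquad w=\frac q{u^Tq}-\frac p{u^Tp}. \tag{4.5}$$

Let $P=I-uu^T$ and $R=P(E_+-E)P$. Since $Pu=0$, the vectors $Pp$, $Pq$ and $Pw$ are all $O(\mu)$. Multiplying (4.5) by $P$ on both sides therefore gives $R=O(\mu^2/\rho_+)$. By (3.3),

$$\frac{\mu^2}{\rho_+}\le\frac{2\rho_*^2(\theta+e)^2+2e_+^2}{\rho_+}\le2\rho_*(\theta+e)^2+4e_+,$$

and so

$$R=O(\rho_*\theta^2+e). \tag{4.6}$$

In the direction of the step, the secant condition (2.4) and (4.3) give $E_+u=O(e)$. We now apply the right inequality of (3.4) to $E_+$ and the left one to $E$:

$$\begin{aligned}\|E_+\|_F^2&\le\|PEP+R\|_F^2+2\|E_+u\|^2\\&\le\|E\|_F^2-\theta^2+2\|E\|_F\|R\|_F+\|R\|_F^2+O(e^2).\end{aligned}$$

Since $\rho_*\theta\le\rho_*\|E\|_F\le\gamma\le1$ and $\|E\|_F\le\tau$, it follows from (4.6) that the last three terms are $O(\gamma\theta^2+e)$. Hence

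$$\|E_+\|_F^2\le\|E\|_F^2-(1-L\gamma)\theta^2+Le$$

for a constant $L>0$ independent of $\gamma$. Take $\gamma\le1/(2L)$ and $K=2L$. Then $Ke_+\le Le$ by (4.2), and adding this inequality yields (4.4). ∎

## 5 Quadratic and superlinear convergence

Given $\phi'$ and $\tau$, we fix $\gamma$ and $K$ so that Lemmas 1 and 2 apply, and we set

$$V_k=\|E_k\|_F^2+Ke_k.$$

The next lemma iterates the two estimates.

**Lemma 3** *Suppose that* (A1) *and* (A2) *hold, that $|\phi_k|\le\phi'$ for all $k$, that $A_0$ is symmetric, and that*

$$\sqrt{V_0}\le\tau,\qquad e_0+\rho_*\sqrt{V_0}\le\gamma. \tag{5.1}$$

*Then TSSM is well defined, (4.2) holds at every step with the same constant, and $e_k\le2^{-k}e_0$. Either the method stops at $x_*$, or $\sum_{k=0}^\infty\theta_k^2\le2V_0$.*

*Proof.* Suppose that $x_k\ne0$, $e_k\le e_0$ and $V_k\le V_0$. Then $\|E_k\|_F\le\sqrt{V_0}$, so (5.1) implies (4.1). By Lemma 1, $x_{k+1}$ is defined and $e_{k+1}\le e_k/2$. If $x_{k+1}=0$, the method stops. Otherwise $A_{k+1}$ is defined and $V_{k+1}\le V_k-\theta_k^2/2$ by Lemma 2. The assertions follow by induction and summation. ∎

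We first treat zero residual problems. The following statement contains Theorem 1 of [9], which asserts it for some $\delta>0$.

**Theorem 1** *Let* (A1) *and* (A2) *hold with $r(x_*)=0$, and let $|\phi_k|\le\phi'$ for all $k$. For every $\delta>0$ there exist $\varepsilon>0$ and $c>0$ with the following property. If $A_0$ is symmetric,*

$$\|x_0-x_*\|<\varepsilon\qquad\text{and}\qquad\|A_0\|_{F,M}<\delta,$$

*then TSSM is well defined and its iterates converge quadratically to $x_*$, with*

$$\|x_{k+1}-x_*\|\le c\,\|x_k-x_*\|^2.$$

*Proof.* Here $\rho_*=0$ and $E_0=A_0$. Take $\tau=2\delta$ and $\varepsilon=\min(\gamma,\delta^2/K)$. Then $V_0\le2\delta^2$ and $e_0\le\gamma$, so (5.1) holds. Lemma 3 gives convergence, and (4.2) becomes $e_{k+1}=O(e_k^2)$. ∎

For nonzero residual problems, we obtain Theorem 2 of [9] in the following form.

**Theorem 2** *Let* (A1) *and* (A2) *hold with $r(x_*)\ne0$, and let $|\phi_k|\le\phi'$ for all $k$. There exist $\varepsilon>0$ and $\delta>0$ with the following property. If $A_0$ is symmetric, $B_0=C(x_0)+\|r(x_0)\|A_0$,*

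$$\|x_0-x_*\|<\varepsilon\qquad\text{and}\qquad\|B_0-\nabla^2f(x_*)\|_{F,M}<\delta,$$

*then TSSM is well defined and its iterates converge superlinearly to $x_*$. More precisely, unless the method stops at $x_*$,*

$$\sum_{k=0}^\infty\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^2<\infty.$$

*Proof.* Take $\tau=1$ and $\varepsilon\le\varepsilon_*$. By (3.1), $\|r(x_0)\|E_0=B_0-I+O(e_0)$. Since $\|r(x_0)\|\ge\rho_*>0$, we get $E_0=O(\delta+\varepsilon)$. Thus (5.1) holds when $\varepsilon$ and $\delta$ are small, and Lemma 3 applies.

If the method does not stop, then $\{\theta_k\}$ and $\{e_k\}$ are square summable. By (4.2), $e_{k+1}/e_k=O(\rho_*\theta_k+e_k)$. These ratios are therefore square summable as well, and in particular they tend to zero. ∎

## References

[1] C.G. Broyden, J.E. Dennis, Jr. and J.J. Moré, "On the local and superlinear convergence of quasi-Newton methods," Journal of the Institute of Mathematics and its Applications, vol.12, pp.223–245, 1973.

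[2] J.E. Dennis, Jr. and J.J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods," Mathematics of Computation, vol.28, pp.549–560, 1974.

[3] J.E. Dennis, Jr. and H.F. Walker, "Convergence theorems for least-change secant update methods," SIAM Journal on Numerical Analysis, vol.18, pp.949–987, 1981.

[4] J.E. Dennis, Jr., D.M. Gay and R.E. Welsch, "An adaptive nonlinear least-squares algorithm," ACM Transactions on Mathematical Software, vol.7, pp.348–368, 1981.

[5] J.E. Dennis, Jr., H.J. Martinez and R.A. Tapia, "Convergence theory for the structured BFGS secant method with an application to nonlinear least squares," Journal of Optimization Theory and Applications, vol.61, pp.161–178, 1989.

[6] J.R. Engels and H.J. Martinez, "Local and superlinear convergence for partially known quasi-Newton methods," SIAM Journal on Optimization, vol.1, pp.42–56, 1991.

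[7] J. Huschens, "On the use of product structure in secant methods for nonlinear least squares problems," SIAM Journal on Optimization, vol.4, pp.108–129, 1994.

[8] Q. Jin and A. Mokhtari, "Non-asymptotic superlinear convergence of standard quasi-Newton methods," Mathematical Programming, vol.200, pp.425–473, 2023; arXiv:2003.13607.

[9] H. Ogasawara and H. Yabe, "Quadratic and superlinear convergence of the Huschens method for nonlinear least squares problems," RIMS Kôkyûroku, vol.990, pp.62–71, 1997.

[10] A. Stachurski, "Superlinear convergence of Broyden's bounded θ-class of methods," Mathematical Programming, vol.20, pp.196–212, 1981.

[11] H. Yabe and H. Ogasawara, "Quadratic and superlinear convergence of the Huschens method for nonlinear least squares problems," Computational Optimization and Applications, vol.10, pp.79–103, 1998.

[12] H. Yabe and N. Yamaki, "Local and superlinear convergence of structured quasi-Newton methods for nonlinear optimization," Journal of the Operations Research Society of Japan, vol.39, pp.541–557, 1996.
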